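# Random Eulerian Subgraphs Sparsify Graphs of Small Resistance Diameter

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparsifier of a directed Eulerian graph must keep every vertex exactly balanced. Existing constructions do this by toggling the cycles of a graph decomposition, which costs logarithmic factors, or by fractional reweighting. We show that neither is needed when the effective resistance diameter $R$ is small. Let $G$ be a connected, unweighted Eulerian multigraph with $n$ vertices, $m$ edges and $R\le c/\log m$, where $c$ is a small absolute constant.

1. The sign vector of a uniformly random Eulerian subgraph of $G$ is subgaussian with an absolute constant. Consequently this subgraph, with its weights doubled, approximates $G$ with spectral error $O(\sqrt{R\log n})$ with high probability. The bound is tight for the uniform distribution.
2. The edges of $G$ can be partitioned into two Eulerian subgraphs, each of which has error $O(\sqrt R+R^{3/4}\log m)$ after doubling. For $R\le\log^{-4}m$ this is the optimal bound $O(\sqrt R)$.

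No expansion is assumed. A parity obstruction shows that, unlike in the undirected case, $R$ cannot be replaced by the largest resistance of an edge. Under the same hypothesis, the proof also estimates the number of Eulerian orientations.

## 1 Introduction

An undirected graph is easy to sparsify when all its edges have effective resistance at most $\rho$. A uniformly random subgraph, with weights doubled, has spectral error $O(\sqrt{\rho\log n})$ when $\rho\le1/\log n$. This is the principle behind the sampling algorithm of Spielman and Srivastava [SS11]. Marcus, Spielman and Srivastava [MSS15] showed that a well-chosen subgraph has error $O(\sqrt\rho)$.

Cohen et al. [CKPPRSV17] extended spectral sparsification to directed Eulerian graphs, where it underlies fast directed Laplacian solvers. Write $\vec L_G$ for the directed Laplacian and $L_G$ for the Laplacian of the underlying undirected graph. An Eulerian graph $H$ is an *$\varepsilon$-approximation* of $G$ if
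$$\big\|L_G^{+/2}(\vec L_H-\vec L_G)L_G^{+/2}\big\|\le\varepsilon .$$

Independent sampling destroys the Eulerian property. Chu et al. [CGPSSW18] therefore decompose the graph into short cycles and toggle each cycle as a unit. Sachdeva, Thudi and Zhao [STZ23] sharpened that analysis and chose the toggles by matrix discrepancy. Their work exposes two limitations: the cycle length enters the variance, and the colouring they can afford is only partial. Later constructions [JSSTZ25, PSZZ26] reach the optimal number of edges, but they give up toggling and maintain balance with fractional flows.

The most direct analogue of undirected sampling is to flip a fair coin for each edge and condition on the outcome being Eulerian. This suggests a question.

> Is a uniformly random Eulerian subgraph already a sparsifier?

We answer it in terms of the *resistance diameter* $R$, the largest effective resistance between two vertices. Graphs are unweighted and may have parallel edges. The number of edges $m$ counts multiplicity, so $\log m=O(\log n)$ for polynomially bounded integer weights.

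An *Eulerian subgraph* is any edge set that is balanced at every vertex. Encode it by $x\in\{\pm1\}^E$, with $x_e=1$ on its edges. Reversing the edges with $x_e=-1$ identifies the Eulerian subgraphs of $G$ with the Eulerian orientations of the underlying graph.

Our main theorem says that the conditioning preserves Gaussian concentration. Let $\Pi$ be the orthogonal projection of $\mathbb R^E$ onto the circulations.

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds. Let $G$ be a connected Eulerian graph with $R\le c/\log m$, and let $x$ encode a uniformly random Eulerian subgraph. Then*
$$\mathbb E\,e^{\langle t,x\rangle}\le 2e^{32\|\Pi t\|^2}\qquad\text{for all }t\in\mathbb R^E .$$
*Consequently $\mathbb E\,p(x)=O(\mathbb E\,p(\Pi g))$ for every seminorm $p$, where $g$ is a standard Gaussian vector.*

Applied to the spectral error, this answers the question. We write $qH$ for the graph $H$ with all weights equal to $q$.

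**Theorem 1.2.** *Let $G$ be a connected Eulerian graph with $R\le c/\log m$, and let $H$ be a uniformly random Eulerian subgraph. For every $s\ge0$, with probability at least $1-2e^{-s}$, both $2H$ and $2(G\setminus H)$ are $O(\sqrt{R(\log n+s)})$-approximations of $G$.*

The proof also works when the uniform distribution is tilted by a Gaussian weight. A suitable tilt colours all edges in one step, keeps exact balance, and removes the logarithm from the leading term.

**Theorem 1.3.** *Every connected Eulerian graph with $R\le c/\log m$ can be partitioned into Eulerian subgraphs $H_1,H_2$ such that $2H_1$ and $2H_2$ are $O(\sqrt R+R^{3/4}\log m)$-approximations of it.*

Repeated halving decomposes the whole graph into unweighted sparsifiers.

**Corollary 1.4.** *Let $G$ be a connected Eulerian graph, let $0<\varepsilon\le1/4$, and let $q$ be a power of two. In each case below, $G$ can be partitioned into $q$ Eulerian subgraphs $H$ such that every $qH$ is an $\varepsilon$-approximation of $G$.*

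1. *$qR\le c\,\varepsilon^2/\log m$. Here a randomized $\mathrm{poly}(m)$-time algorithm finds the partition with probability at least $1-1/m$.*
2. *$qR\le c\min\{\varepsilon^2,(\varepsilon/\log m)^{4/3}\}$.*

*If $R=O(n/m)$, this gives parts with $O(n\varepsilon^{-2}\log m)$ edges and $O(n\varepsilon^{-2}+n\varepsilon^{-4/3}\log^{4/3}m)$ edges, respectively.*

The condition $R=O(n/m)$ holds for regular expanders. It also holds for many graphs with vanishing spectral gap, such as hypercubes and three-dimensional tori with uniform edge multiplicities.

Section 5 gives three lower bounds. The term $\sqrt R$ cannot be improved. The uniform distribution does lose a factor $\sqrt{\log n}$. Finally, some simple Eulerian graphs have all edge resistances $O(n^{-1/3})$ and yet no Eulerian halving with error below $1$. So the undirected hypothesis is insufficient for directed graphs.

The proof of Theorem 1.1 also counts orientations. Let $\tau$ be the number of spanning trees and $R_e$ the effective resistance of the edge $e$.

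**Theorem 1.5.** *A connected undirected multigraph with even degrees and $R\le c/\log m$ has*
$$\frac{2^m}{\sqrt\tau}\Big(\frac2\pi\Big)^{(n-1)/2}\exp\Big(-\frac14\sum_eR_e^2+O(nR^2)\Big)$$
*Eulerian orientations.*

We do not prove the bound $O(\sqrt R)$ for all $R$ below a constant, and we give no efficient algorithm for Theorem 1.3.

### 1.1 Related works

**Sparsification.** Undirected graphs have sparsifiers with $O(n\varepsilon^{-2})$ edges [BSS12]. For Eulerian graphs, [STZ23] obtain $O(n\varepsilon^{-2}\log^3n)$ edges by random toggling. By partial colouring they obtain $n\varepsilon^{-2}\log^2n+n\varepsilon^{-4/3}\log^{8/3}n$ edges, up to $\log\log n$ factors. Jambulapati et al. [JSSTZ25] discovered that resistance diameter controls the matrix variance of a random real circulation. Our Lemma 4.1 is based on their argument.

Peng, Sachdeva, Zhang and Zhao [PSZZ26] recently proved that $O(n\varepsilon^{-2})$ edges suffice for every Eulerian graph. They also construct sparsifiers with $O(n\varepsilon^{-2}\log n)$ edges in nearly-linear time. Their theorems need no resistance hypothesis and produce one reweighted subgraph. Ours produce a partition into unweighted subgraphs, for which some hypothesis is necessary.

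**Discrepancy theory.** Bansal, Jiang and Meka [BJM23] obtain partial colourings by discarding directions of large Frobenius norm and applying the inequality of Bandeira, Boedihardjo and van Handel [BBvH23]. Our tilt is a soft version of their idea. Akbas and Sra [AS26] obtain full colourings under variance and Frobenius bounds, including graph signings with $O(1)$ error in each degree. Here that error must be zero. Fourier inversion was used to meet integer constraints in [KLP17, HR19].

**Eulerian orientations.** Mihail and Winkler [MW96] sample Eulerian orientations almost uniformly in polynomial time. McKay [McK90] counted regular tournaments using the untilted form of our Fourier integral. The closest analysis of that integral is by Isaev, McKay and Zhang [IMZ23]. They treat simple graphs of maximum degree $d\gg\log^8n$ and Cheeger constant $\Omega(d)$. Their expansion is more precise than Theorem 1.5. Their hypotheses imply $R=O(1/d)$, while ours allow logarithmic degree and require no expansion.

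### 1.2 Technical overview

Fourier inversion writes the number of Eulerian subgraphs as an integral of $\prod_{(u,v)}\cos(\theta_u-\theta_v)$, with one angle per vertex. The moment generating function has the same form with complex arguments. There are two difficulties. The integrand changes sign. Also, the integral can differ from its Gaussian approximation by an exponential factor, while we need a ratio of two integrals to within a constant.

We avoid evaluating either integral. Reducing each edge difference modulo $\pi$ splits the domain into convex pieces, indexed by how the angles wind around the cycles of the graph. This is the separation of spin waves from vortices familiar in statistical physics (see [FS81]). The integrand is nonnegative on the piece with no winding. We compare every piece with a single log-concave integral $J$, which cancels in the ratio.

Two estimates drive the comparison. First, the Prékopa–Leindler inequality shows that a piece of minimum energy $s$ contributes at most $e^{-s/2}J$. Second, at most $e^{s/3}$ pieces have energy at most $s$. This count plays the role that cut counting plays in cut sparsification. It holds because, when $R$ is small, functions of bounded energy have small covers in the maximum norm. Every nontrivial winding has energy $\Omega(1/R)$, so the piece with no winding dominates.

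For centred discrete Gaussians, subgaussianity follows from positivity of the Fourier transform, an idea going back to Banaszczyk [Ban93]. The two estimates replace that positivity here. Talagrand's comparison theorem then transfers Gaussian matrix inequalities to our signs.

## 2 Preliminaries

**General notation.** Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. We write $M^+$ for the pseudoinverse and $M^{+/2}$ for its square root.

**Graphs and Laplacians.** Throughout, $G=(V,E)$ is a directed multigraph without loops, with $n\ge2$ and with connected underlying graph. It is *even* if every vertex has even total degree. Eulerian graphs are even, and even graphs have $m\ge n$.

For $e=(u,v)$ put $b_e=\mathbf e_u-\mathbf e_v$, and let $B$ have rows $b_e^\top$. Define
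$$L=L_G=B^\top B,\qquad \mathcal C=\ker B^\top,\qquad \Omega=\mathcal C\cap\{\pm1\}^E .$$
For even $G$, the set $\Omega$ encodes the Eulerian orientations and is nonempty. For Eulerian $G$, it also encodes the Eulerian subgraphs.

The effective resistance between $u$ and $v$ is $\|L^{+/2}(\mathbf e_u-\mathbf e_v)\|^2$. Fix a root $r$, and let $\mathbb R_0^V,\mathbb Z_0^V,\mathbb C_0^V$ denote the vectors that vanish at $r$. The map $B$ is injective on these sets. By Cauchy–Schwarz,
$$|f_u-f_v|\le\sqrt R\,\|Bf\|\qquad(f\in\mathbb C^V,\ u,v\in V).\tag{1}$$

For $y\in\mathbb R^E$ put
$$\Delta(y)=\sum_{e=(u,v)}y_e\,b_e\mathbf e_u^\top,\qquad X(y)=L^{+/2}\Delta(y)L^{+/2}.$$
The directed Laplacian is $\vec L_G=\Delta(\mathbf 1)$. For Eulerian $G$ we have $L=\vec L_G+\vec L_G^\top$. (The convention of [STZ23] halves $L$, which changes errors by a factor of two.) If $x$ encodes $H$, then $2\vec L_H-\vec L_G=\Delta(x)$. Hence $\|X(x)\|$ is the error of both $2H$ and $2(G\setminus H)$.

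**Convexity and probability.** We use five published results.

**Fact 2.1** (Prékopa–Leindler; see [BL76]). *If $f,g,h\ge0$ are measurable on $\mathbb R^d$ and $h(\frac{z+z'}2)\ge\sqrt{f(z)g(z')}$ for all $z,z'$, then $\int h\ge(\int f\int g)^{1/2}$.*

**Fact 2.2** (Brascamp–Lieb [BL76]). *Consider a probability density proportional to $e^{-U}$ on a Euclidean space, where $U\in C^2$ and $\nabla^2U\succeq I$. Then $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ for every square-integrable $C^1$ function $F$.*

If $U$ is also even and $\ell$ is a linear functional of norm at most $a$, then $\mathbb E e^{\lambda\ell}\le e^{\lambda^2a^2/2}$. To see this, apply Fact 2.2 to $U-\lambda\ell$ and integrate twice in $\lambda$.

**Fact 2.3** (Dual Sudakov inequality; [LT91, Section 3.3]). *Let $p$ be a seminorm on a Euclidean space, with mean $M$ under the standard Gaussian measure. The Euclidean ball of radius $a$ can be covered by at most $\exp(Ca^2M^2/\eta^2)$ sets of $p$-diameter at most $\eta$.*

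**Fact 2.4** (Talagrand's comparison theorem; [Ver18, Sections 8.5–8.6]). *Suppose $\mathbb Ee^{\langle t,x\rangle}\le2e^{32t^\top\Sigma t}$ for all $t$, and let $g\sim\mathcal N(0,\Sigma)$. Let $p(y)=\sup_{t\in T}\langle t,y\rangle$, with $T$ bounded and symmetric. Then $\mathbb Ep(x)\le C\,\mathbb Ep(g)$. Moreover, with probability at least $1-2e^{-s}$,*
$$p(x)\le C\Big(\mathbb Ep(g)+\sqrt s\,\sup_{t\in T}\sqrt{t^\top\Sigma t}\Big).$$

**Fact 2.5** ([Tro12] and [BBvH23], applied to the Hermitian lift). *Let $Y$ be an $n\times n$ matrix with centred, jointly Gaussian entries. Put*
$$\sigma^2=\max\{\|\mathbb EYY^\top\|,\|\mathbb EY^\top Y\|\},\qquad \nu^2=\sup_{\|M\|_F\le1}\mathbb E\langle M,Y\rangle^2 .$$
*Then $\mathbb E\|Y\|\le C\sigma\sqrt{\log n}$ and $\mathbb E\|Y\|\le C(\sigma+\sqrt{\sigma\nu}\,\log^{3/4}n)$.*

## 3 Gaussian domination via Fourier inversion

We prove Theorem 1.1 in the tilted form needed for Theorem 1.3.

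**Theorem 3.1.** *There is an absolute constant $c_0>0$ such that the following holds. Let $G$ be even, and let $N$ be a positive semidefinite matrix on $\mathbb R^E$. Suppose*
$$\delta:=\max\Big\{R(1+\|N\|),\ \max_eN_{ee}\Big\}\le\frac{c_0}{\log m}.$$
*Draw $x\in\Omega$ with probability proportional to $e^{-x^\top Nx/2}$, and put $\Sigma=(\Pi(I+N)\Pi)^+$. Then*
$$\mathbb Ee^{\langle t,x\rangle}\le2e^{32\,t^\top\Sigma t}\qquad\text{for all }t\in\mathbb R^E.$$

Theorem 1.1 follows by taking $N=0$ and applying Fact 2.4. The lemmas in this section assume the hypotheses of Theorem 3.1.

### 3.1 The integral and its convex pieces

Let $Z(t)=\sum_{x\in\Omega}e^{\langle t,x\rangle-x^\top Nx/2}$, so that our goal is to bound $Z(t)/Z(0)$. Put $y=\Sigma t$. Then $y\in\mathcal C$, and $t-(I+N)y$ is orthogonal to $\mathcal C$. It follows that
$$t^\top\Sigma t=\|y\|^2+y^\top Ny.\tag{2}$$
It also follows that, for $x\in\mathcal C$,
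$$\langle t,x\rangle-\tfrac12x^\top Nx=\langle y,x\rangle+\tfrac12y^\top Ny-\tfrac12\|N^{1/2}(x-y)\|^2 .$$

For every $x\in\{\pm1\}^E$, the entries of $B^\top x$ are even and sum to zero. With $\theta_r=0$, we therefore have
$$\mathbf 1\{x\in\mathcal C\}=\pi^{1-n}\int_{[0,\pi)^{n-1}}e^{i\langle B\theta,x\rangle}\,d\theta .$$
We also use $e^{-\|w\|^2/2}=(2\pi)^{-m/2}\int e^{-\|\gamma\|^2/2+i\langle\gamma,w\rangle}d\gamma$ with $w=N^{1/2}(x-y)$. Summing over $x\in\{\pm1\}^E$ gives
$$Z(t)=\kappa\,e^{y^\top Ny/2}\int_{\mathbb R^E}\int_{[0,\pi)^{n-1}}e^{-\|\gamma\|^2/2-i\langle\gamma,N^{1/2}y\rangle}\prod_e\cosh(y_e+i\varphi_e)\,d\theta\,d\gamma,\tag{3}$$
where $\varphi=B\theta+N^{1/2}\gamma$ and $\kappa=2^m(2\pi)^{-m/2}\pi^{1-n}$.

Equip the linear space
$$\mathcal W=\{(B\theta+N^{1/2}\gamma,\ \gamma):\theta\in\mathbb R_0^V,\ \gamma\in\mathbb R^E\}$$
and its translates with the measure $d\theta\,d\gamma$. Let $\mathcal K$ be a set of representatives of $\mathbb Z^E/B\mathbb Z_0^V$ that contains $0$. For $k\in\mathcal K$, define a closed convex *piece* and its *energy* by
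$$P_k=\{(\omega,\gamma)\in\mathcal W+(\pi k,0):\|\omega\|_\infty\le\pi/2\},\qquad \mathcal E(k)=\min_{P_k}\big(\|\omega\|^2+\|\gamma\|^2\big).$$
An empty piece has infinite energy.

For almost every $(\theta,\gamma)$ in (3), there is a unique integer vector $k'$ with $\|\varphi+\pi k'\|_\infty\le\pi/2$. Write it uniquely as $k'=k+Bh$, with $k\in\mathcal K$ and $h\in\mathbb Z^V_0$. The substitution $\theta\mapsto\theta+\pi h$ then identifies the domain of (3) with the disjoint union of the pieces, up to null sets. It preserves measure, and $\omega=\varphi+\pi k'$.

Replacing $\varphi$ by $\omega$ multiplies the product in (3) by $(-1)^{\sum_ek'_e}$. Since $G$ is even, $\sum_e(Bh)_e$ is even. So this sign is $+1$ on $P_0$.

### 3.2 Counting the pieces

**Lemma 3.2.** *If $c_0$ is small enough, then for every $s\ge0$ at most $e^{s/3}$ pieces have energy at most $s$. Every $k\ne0$ has $\mathcal E(k)\ge c/\delta$. Consequently*
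$$\sum_{k\ne0}e^{-\mathcal E(k)/2}\le Ce^{-c/\delta}.$$

*Proof.* View $\mathbb C_0^V\times\mathbb R^E$ as a real vector space. Define a Euclidean norm and a seminorm on it by
$$\|(\zeta,\gamma)\|_*^2=\frac{\|B\zeta\|^2}{4(1+\|N\|)}+\|\gamma\|^2,\qquad p(\zeta,\gamma)=\max\{\|\zeta\|_\infty,\|N^{1/2}\gamma\|_\infty\}.$$
By (1) and the bound $N_{ee}\le\delta$, we have $p\le2\sqrt\delta\,\|\cdot\|_*$. Up to a factor $\sqrt2$, the seminorm $p$ is a maximum of $O(m)$ linear functionals, each of norm at most $2\sqrt\delta$. Its Gaussian mean is therefore $O(\sqrt{\delta\log m})$.

For each nonempty piece, fix a minimizer $(\omega,\gamma)$ of the energy and write $\omega=B\theta+N^{1/2}\gamma+\pi k$. Assign to the piece the point $w_k=(\zeta,\gamma)$, where $\zeta_v=e^{2i\theta_v}-1$. For $e=(u,v)$,
$$|\zeta_u-\zeta_v|=2|\sin(\theta_u-\theta_v)|\le2|\omega_e-(N^{1/2}\gamma)_e| .$$
Thus $\|B\zeta\|^2\le4\|\omega-N^{1/2}\gamma\|^2\le4(1+\|N\|)\mathcal E(k)$, and so
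$$\|w_k\|_*^2\le2\mathcal E(k).\tag{4}$$

Suppose $k,k'\in\mathcal K$ satisfy $p(w_k-w_{k'})\le1/50$, and use primes for the minimizer of $P_{k'}$. Then $|\sin(\theta'_v-\theta_v)|\le1/100$ for all $v$. Hence $\theta'-\theta=\pi h+a$ for some $h\in\mathbb Z_0^V$ and some $a$ with $\|a\|_\infty\le1/50$. Put $j=k'-k+Bh$. We get
$$\|\omega'-\omega-\pi j\|_\infty=\|Ba+N^{1/2}(\gamma'-\gamma)\|_\infty\le3/50 .$$
Both $\omega$ and $\omega'$ lie in $[-\pi/2,\pi/2]^E$, and $\pi/2-3/50>3/2$. Therefore
$$j_e\neq0\quad\Longrightarrow\quad|\omega_e|\ge3/2\ \text{ and }\ j_e=-\operatorname{sign}\omega_e.\tag{5}$$
At most $4\mathcal E(k)/9$ edges have $|\omega_e|\ge3/2$. Given $k$, the vector $j$ determines $k'$. So there are at most $2^{4\mathcal E(k)/9}$ possible $k'$.

By (4) and Fact 2.3, the points $w_k$ with $\mathcal E(k)\le s$ are covered by $\exp(Cs\delta\log m)$ sets of $p$-diameter at most $1/50$. The number of such $k$ is thus at most
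$$\exp\big((Cc_0+\tfrac49\log2)s\big)\le e^{s/3},$$
because $\frac49\log2<0.31$.

Next take $k=0$, for which $w_0=0$ and $\omega=0$. By (5), the inequality $p(w_{k'})\le1/50$ forces $k'=0$. Since $p(w_{k'})^2\le8\delta\,\mathcal E(k')$, every $k'\ne0$ has energy at least $1/(20000\,\delta)$.

Finally, group the pieces by $s=\lceil\mathcal E(k)\rceil$. The sum in the statement is at most $\sum_{s\ge1/(20000\delta)}e^{s/3-(s-1)/2}$, which is at most $Ce^{-c/\delta}$. ∎

### 3.3 Bounding one piece

Let $\psi$ be the even $C^2$ function with $\psi(0)=\psi'(0)=0$ and
$$\psi''(\phi)=\begin{cases}\sec^2\phi,&|\phi|\le\pi/4,\\ 2,&|\phi|>\pi/4.\end{cases}$$
Then $1\le\psi''\le2$ and $\psi(\phi)\le\phi^2$. On $[-\pi/4,\pi/4]$ we have $e^{-\psi}=\cos$. On $(-\pi/2,\pi/2)$ we have $\psi\le-\log\cos$, and also
$$\psi\le\psi(\pi/2)=\tfrac12\log2+\tfrac\pi4+\tfrac{\pi^2}{16}<2 .$$

**Lemma 3.3.** *For $a\in\mathbb R$ and $|\phi|\le\pi/2$,*
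$$|\cosh(a+i\phi)|\le\exp\big(a^2/2-e^{-14a^2}\psi(\phi)\big).$$

*Proof.* By continuity we may assume $|\phi|<\pi/2$. Put $F(\alpha)=-\frac12\log(1-\alpha\sin^2\phi)$ for $0<\alpha\le1$. Since $|\cosh(a+i\phi)|^2=\cosh^2a-\sin^2\phi$, the left side equals $\cosh(a)\,e^{-F(\alpha)}$ at $\alpha=\cosh^{-2}a$.

Wherever $F\le2$, we have $\alpha F'=(e^{2F}-1)/2\le14F$. So $\alpha^{-14}\min\{F(\alpha),2\}$ is nonincreasing, and
$$F(\alpha)\ge\alpha^{14}\min\{F(1),2\}\ge\alpha^{14}\psi(\phi).$$
The lemma follows from $\cosh a\le e^{a^2/2}$, which also gives $\alpha\ge e^{-a^2}$. ∎

For $\beta\in(0,1]^E$, define
$$U_\beta(\omega,\gamma)=\sum_e\beta_e\psi(\omega_e)+\tfrac12\|\gamma\|^2,\qquad Q_\beta(\omega,\gamma)=\sum_e\beta_e\omega_e^2+\|\gamma\|^2,\qquad J_\beta=\int_{\mathcal W}e^{-U_\beta}.$$
The function $U_\beta$ is even, and $U_\beta-Q_\beta/2$ is convex. Write $J=J_{\mathbf 1}$.

**Lemma 3.4.** *For every $k\in\mathcal K$ and $\beta\in(0,1]^E$,*
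$$\int_{P_k}e^{-U_\beta}\le J\exp\Big(-\frac{\mathcal E(k)}2+\frac{\pi^2}8\sum_e(1-\beta_e)+\sum_e\log\frac1{\beta_e}\Big).$$

*Proof.* Assume $P_k$ is nonempty, and put $\mu=\min_{P_k}Q_\beta$. Since $|\omega_e|\le\pi/2$ on $P_k$,
$$\mu\ge\mathcal E(k)-\frac{\pi^2}4\sum_e(1-\beta_e).$$

Take $z\in P_k$ and $z'\in-P_k$. Then $(z+z')/2\in\mathcal W$, and convexity gives $(z-z')/2\in P_k$. Therefore
$$U_\beta\Big(\frac{z+z'}2\Big)\le\frac{U_\beta(z)+U_\beta(z')}2-\frac12Q_\beta\Big(\frac{z-z'}2\Big)\le\frac{U_\beta(z)+U_\beta(z')}2-\frac\mu2 .$$
The integrals of $e^{-U_\beta}$ over $P_k$ and $-P_k$ are equal. Translating both sets into $\mathcal W$ and applying Fact 2.1 gives $\int_{P_k}e^{-U_\beta}\le e^{-\mu/2}J_\beta$.

It remains to compare $J_\beta$ with $J$. Apply Fact 2.2 to $e^{-U_\beta}/J_\beta$ on $\mathcal W$, with Euclidean norm $\sqrt{Q_\beta}$. The functional $\omega_e$ has mean zero and norm at most $\beta_e^{-1/2}$. Hence
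$$-\frac{\partial\log J_\beta}{\partial\beta_e}=\mathbb E\,\psi(\omega_e)\le\mathbb E\,\omega_e^2\le\frac1{\beta_e}.$$
Raising the coordinates of $\beta$ to $1$, one at a time, gives $J_\beta\le J\prod_e\beta_e^{-1}$. ∎

### 3.4 Summing the pieces

**Lemma 3.5.** $|Z(0)/(\kappa J)-1|\le Ce^{-c/\delta}$.

*Proof.* At $t=0$, the integrand of (3) on $P_k$ has absolute value $e^{-\|\gamma\|^2/2}\prod_e\cos\omega_e\le e^{-U_{\mathbf 1}}$. By Lemmas 3.2 and 3.4, the pieces with $k\ne0$ contribute at most $Ce^{-c/\delta}J$ in absolute value.

On $P_0$ the integrand is nonnegative, and it equals $e^{-U_{\mathbf 1}}$ wherever $\|\omega\|_\infty\le\pi/4$. So $P_0$ contributes between $J\Pr[\|\omega\|_\infty\le\pi/4]$ and $J$. Here the probability refers to the density $e^{-U_{\mathbf 1}}/J$ on $\mathcal W$.

For $z=(\omega,\gamma)\in\mathcal W$, we have $\|B\theta\|=\|\omega-N^{1/2}\gamma\|\le\sqrt{1+\|N\|}\,\|z\|$. By (1),
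$$|\omega_e|\le\sqrt R\,\|B\theta\|+\sqrt{N_{ee}}\,\|\gamma\|\le2\sqrt\delta\,\|z\| .$$
The remark after Fact 2.2 and a union bound now give
$$\Pr[\|\omega\|_\infty>\pi/4]\le2m\,e^{-\pi^2/(128\delta)}\le Ce^{-c/\delta},$$
where the last step uses $\log m\le c_0/\delta$. ∎

*Proof of Theorem 3.1.* Take absolute values in (3) and apply Lemma 3.3 on each piece. With $\beta_e=e^{-14y_e^2}$, this gives
$$Z(t)\le\kappa\,e^{y^\top Ny/2+\|y\|^2/2}\sum_{k\in\mathcal K}\int_{P_k}e^{-U_\beta}.$$
We have $1-\beta_e\le\log(1/\beta_e)=14y_e^2$ and $\frac12+\frac{14\pi^2}8+14<32$. By Lemmas 3.4 and 3.2,
$$Z(t)\le\kappa J\,(1+Ce^{-c/\delta})\,e^{y^\top Ny/2+32\|y\|^2}.$$
Divide by $Z(0)$, and apply Lemma 3.5 and (2). The prefactor is at most $2$ when $c_0$ is small enough. ∎

To count orientations we do need to evaluate $J$.

*Proof of Theorem 1.5.* Orient the graph arbitrarily and take $N=0$. Put $D(\phi)=\psi(\phi)-\phi^2/2$. This function is even and convex. For all real $\phi$, it satisfies $|D(\phi)-\phi^4/12|\le C\phi^6$ and $|D'(\phi)|\le C|\phi|^3$. With $\omega=B\theta$, define
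$$\Phi(\lambda)=\log\int_{\mathbb R_0^V}\exp\Big(-\tfrac12\|\omega\|^2-\lambda\sum_eD(\omega_e)\Big)d\theta .$$
Lemma 3.5 gives $|\Omega|=2^m\pi^{1-n}\exp(\Phi(1)+O(e^{-c/R}))$.

By the matrix-tree theorem, $e^{\Phi(0)}=(2\pi)^{(n-1)/2}\tau^{-1/2}$. At $\lambda=0$, each $\omega_e$ is Gaussian with variance $R_e$. Hence $\Phi'(0)=-\frac14\sum_eR_e^2+O(\sum_eR_e^3)$.

On the image of $B$, the functional $\omega_e$ has norm $\sqrt{R_e}$. For $0\le\lambda\le1$, Fact 2.2 and the remark after it give
$$0\le\Phi''(\lambda)=\operatorname{Var}_\lambda\sum_eD(\omega_e)\le\sum_e\mathbb E_\lambda D'(\omega_e)^2\le C\sum_eR_e^3 .$$
Since $\sum_eR_e=n-1$, we have $\sum_eR_e^3\le nR^2$. Also $e^{-c/R}=O(R^2)$. Taylor's theorem completes the proof. ∎

## 4 Sparsification via full colouring

By Theorem 3.1 and Fact 2.4, it suffices to bound $\|X(g)\|$ for a Gaussian circulation $g$. For $e=(u,v)$, put
$$a_e=L^{+/2}b_e,\qquad h_e=L^{+/2}(\mathbf e_u-\mathbf e_r),\qquad h'_e=L^{+/2}(\mathbf e_v-\mathbf e_r).$$
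Each of these vectors has squared norm at most $R$, and $\sum_ea_ea_e^\top\preceq I$. Let $\Gamma$ be the Gram matrix of the matrices $a_eh_e^\top$ in the Frobenius inner product.

**Lemma 4.1.** *We have $\Gamma_{ee}\le R^2$ and $\|\Gamma\|\le R$. For $K\ge0$, let $N=K\Gamma/R$ and $\Sigma=(\Pi(I+N)\Pi)^+$, and let $g\sim\mathcal N(0,\Sigma)$. Then the parameters of $X(g)$ in Fact 2.5 satisfy*
$$\sigma^2\le R,\qquad \nu^2\le\frac R{1+K}.$$

*Proof.* Let $y\in\mathcal C$, so that $\sum_ey_eb_e=0$. Summing the identity
$$b_e\mathbf e_v^\top+\mathbf e_ub_e^\top=\mathbf e_u\mathbf e_u^\top-\mathbf e_v\mathbf e_v^\top$$
with coefficients $y_e$ gives zero on the right. These two observations yield
$$X(y)=\sum_ey_e\,a_eh_e^\top,\qquad X(y)^\top=-\sum_ey_e\,a_e(h'_e)^\top.\tag{6}$$
We have $g\in\mathcal C$ and $\Sigma\preceq I$. So for every $f$, the first formula gives
$$\mathbb E\|X(g)^\top f\|^2\le\sum_e\langle a_e,f\rangle^2\|h_e\|^2\le R\|f\|^2 .$$
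The second formula gives the same bound for $X(g)f$. Hence $\sigma^2\le R$.

Next, $\Gamma_{ee}=\|a_e\|^2\|h_e\|^2\le R^2$. The matrix with columns $a_e$ is a contraction, so every $y\in\mathbb R^E$ satisfies
$$y^\top\Gamma y=\sum_{w\in V}\Big\|\sum_ey_eh_e(w)\,a_e\Big\|^2\le\sum_ey_e^2\|h_e\|^2\le R\|y\|^2 .$$

Finally, write $g$ as $\Sigma^{1/2}$ times a standard Gaussian vector. This shows that $\nu^2$ is the maximum of $\|X(y)\|_F^2$ over $y\in\mathcal C$ with $y^\top(I+N)y\le1$. By (6), $\|X(y)\|_F^2=y^\top\Gamma y$. The bound on $\nu^2$ follows from $I+N\succeq(1+K)\Gamma/R$. ∎

The next statement contains Theorems 1.2 and 1.3.

**Theorem 4.2.** *Let $G$ be even, with $R\le c_0/\log m$.*

1. *A uniform $x\in\Omega$ satisfies $\|X(x)\|\le C\sqrt{R(\log n+s)}$ with probability at least $1-2e^{-s}$.*
2. *Some $x\in\Omega$ satisfies $\|X(x)\|\le C(\sqrt R+R^{3/4}\log m)$.*

*Proof.* Take $N=K\Gamma/R$. Lemma 4.1 gives $\delta\le R(1+K)$, so Theorem 3.1 applies whenever $R(1+K)\le c_0/\log m$.

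The seminorm $\|X(y)\|$ is the supremum of the linear functionals $y\mapsto f^\top X(y)f'$ over unit vectors $f,f'$. Each has variance at most $\nu^2$ under $g$. By Fact 2.4, with probability at least $1-2e^{-s}$,
$$\|X(x)\|\le C\big(\mathbb E\|X(g)\|+\nu\sqrt s\big).$$
For part 1, take $K=0$ and use the first bound in Fact 2.5.

For part 2, take $1+K=c_0/(R\log m)$, so that $\nu\le CR\sqrt{\log m}$. Fact 2.4 and the second bound in Fact 2.5 give
$$\mathbb E\|X(x)\|\le C\Big(\sqrt R+R^{1/4}\big(R\sqrt{\log m}\big)^{1/2}\log^{3/4}n\Big)\le C\big(\sqrt R+R^{3/4}\log m\big).$$
Some $x\in\Omega$ is no worse than this average. ∎

Both halves are unweighted and exactly Eulerian, so the step can be repeated with no fractional state to carry along.

> **Algorithm 1.** $\mathrm{Split}(H,q)$
> 1. If $q=1$, return $\{H\}$.
> 2. Choose an Eulerian subgraph $H'$ of $H$, either uniformly at random or by part 2 of Theorem 4.2.
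> 3. Return $\mathrm{Split}(H',q/2)\cup\mathrm{Split}(H\setminus H',q/2)$.

*Proof of Corollary 1.4.* In case 1, use uniform choices and put $F(\rho)=C\sqrt{\rho\log m}$. In case 2, use part 2 of Theorem 4.2 and put $F(\rho)=C(\sqrt\rho+\rho^{3/4}\log m)$. Define
$$\varepsilon_i=\frac32\sum_{j=1}^iF(2^jR).$$
The terms grow geometrically. So $\varepsilon_i\le CF(qR)\le\varepsilon$ whenever $2^i\le q$, provided $c$ is small enough.

We show by induction that, for every part $H$ at depth $i$, the graph $2^iH$ is an $\varepsilon_i$-approximation of $G$. This is trivial for $i=0$. Suppose it holds for $H$, with $2^i<q$. Adding the error matrix to its transpose gives
$$\tfrac12L\preceq2^iL_H\preceq\tfrac32L .$$
Thus $H$ is connected and spanning, with resistance diameter at most $2^{i+1}R\le qR\le c_0/\log m$. Theorem 4.2 splits $H$ with error at most $F(2^{i+1}R)$ relative to $L_H$. After scaling by $2^i$, this adds at most $\frac32F(2^{i+1}R)$ to the error relative to $L$, which completes the induction.

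In case 1, take $s=4\log m$ and sample each split within total variation distance $m^{-4}$ of uniform. This takes polynomial time [MW96], after subdividing edges to remove parallel copies. Since $R\ge1/m$, there are fewer than $q\le m$ splits. The total failure probability is at most $3m^{-3}\le1/m$.

Taking traces in $qL_H\preceq\frac32L$ shows that each final part has at most $3m/(2q)$ edges. The size bounds follow by choosing the largest admissible $q$. If no $q\ge2$ is admissible, then $G$ itself meets them. ∎

**Preserving both degrees.** Theorem 4.2 also gives singular value approximation in the sense of [APPSV23]. Suppose all in-degrees and out-degrees of a directed graph $G$ are even. Its bipartite lift, which has an edge $(u^+,v^-)$ for each edge $(u,v)$, is then even. Suppose also that the lift is connected, with resistance diameter at most $c_0/\log m$.

A vector $x\in\Omega$ for the lift selects a subgraph $H$ with exactly half of every in-degree and out-degree. Let $\hat f$ extend a vector $f$ on $V^+$ to the lift, and let $\hat g$ extend a vector $g$ on $V^-$. Since $x$ sums to zero at each vertex,
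$$\hat g^\top\Delta(x)\hat f=-f^\top(2A_H-A_G)g,$$
where $A_H$ and $A_G$ are adjacency matrices. Choosing the extensions of least energy gives
$$|f^\top(2A_H-A_G)g|\le\|X(x)\|\sqrt{f^\top(D_{\rm out}-A_GD_{\rm in}^{-1}A_G^\top)f}\,\sqrt{g^\top(D_{\rm in}-A_G^\top D_{\rm out}^{-1}A_G)g}\,.$$
So both bounds of Theorem 4.2 hold for this stronger notion, with $R$ measured in the lift.

## 5 Lower bounds

For $x\in\Omega$, the matrix $\Delta(x)$ annihilates $\mathbf 1$ on both sides. Hence for all nonconstant $f,g$,
$$\|X(x)\|\ge\frac{|f^\top\Delta(x)g|}{\|Bf\|\,\|Bg\|}.\tag{7}$$

The first example shows that the leading term of Theorem 1.3 is optimal.

**Proposition 5.1.** *In a regular tournament, every $x\in\Omega$ has $\|X(x)\|\ge\sqrt R/3$.*

*Proof.* Here $n\ge3$, $R=2/n$ and $X(x)=\Delta(x)/n$. The matrix $\Delta(x)$ has $\binom n2$ off-diagonal entries equal to $\pm1$. So $\|\Delta(x)\|^2\ge\|\Delta(x)\|_F^2/n\ge(n-1)/2$. ∎

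The second shows that Theorem 1.2 has the right error and, up to a constant factor, the right threshold.

**Proposition 5.2.** *Join a hub to each of $n-1\ge2$ leaves by $d$ edges in each direction, so that $R=1/d$. Let $x\in\Omega$ be uniform, and let $n\to\infty$.*

1. *If $d\ge\log n$, then $\|X(x)\|\ge c\sqrt{R\log n}$ with probability $1-o(1)$.*
2. *If $d\le\frac14\log n$, the sampled subgraph has an isolated vertex with probability $1-o(1)$.*

*Proof.* Let $j_v$ be the number of retained edges leaving the leaf $v$. These numbers are independent, and $\Pr[j_v=j]=\binom dj^2/\binom{2d}d$. By Stirling's formula,
$$\Pr[j_v\ge d/2+a]\ge e^{-Ca^2/d}\qquad\text{for }\sqrt d\le a\le d/4 .$$
In case 1, take $a=c\sqrt{d\log n}$, so that this probability is at least $n^{-1/2}$. With probability $1-o(1)$, some leaf has $j_v\ge d/2+a$. Then (7) with $f=g=\mathbf e_v$ gives $\|X(x)\|\ge(2j_v-d)/(2d)\ge a/d$.

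In case 2, each leaf is independently isolated with probability at least $4^{-d}\ge n^{-1/2}$. ∎

The last shows that small edge resistances do not suffice, however the halving is chosen.

**Proposition 5.3.** *Let $d$ be odd and $\ell\ge4$. Arrange $\ell$ layers of $d$ vertices in a ring, and include all edges from each layer to the next. Every edge has effective resistance at most $2/d$, but every $x\in\Omega$ has*
$$\|X(x)\|\ge\frac{\ell}{8d^2}.$$
*For $\ell=8d^2$, the edge resistances are $O(n^{-1/3})$ and every Eulerian halving has error at least $1$.*

*Proof.* Each edge lies in a copy of $K_{d,d}$, where its resistance is $(2d-1)/d^2$. Adding edges can only lower this value.

By flow conservation, the sum $S$ of $x_e$ over the edges from one layer to the next is the same for all layers. It is a sum of $d^2$ signs, so it is odd and $|S|\ge1$.

Put $\alpha=2\pi/\ell$, and let $f$ and $g$ equal $\cos(\alpha j)$ and $\sin(\alpha j)$ on layer $j$. Then
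$$f^\top\Delta(x)g=S\sum_j\big(\cos(\alpha j)-\cos(\alpha j+\alpha)\big)\sin(\alpha j)=\frac{S\ell}2\sin\alpha .$$
Also $\|Bf\|^2=\|Bg\|^2=d^2\ell(1-\cos\alpha)$. By (7),
$$\|X(x)\|\ge\frac{\cot(\pi/\ell)}{2d^2}\ge\frac\ell{8d^2}.\qquad∎$$
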